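# Safe Tracking of Interfaces That Never Stop in the Stefan Problem with Second-Order Moving Boundary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether energy-shaping control tracks a reference interface that never comes to rest. The plant is the one-phase Stefan problem on a half-line, with inertia in the moving boundary. We prove that every safe reference that advances to infinity with bounded speed is tracked asymptotically, for every positive gain and every admissible initial state for which the heat input stays nonnegative. The speed need not be small or convergent, and the inertia is arbitrary. Without inertia, the interface is tracked with no speed bound at all. With any positive inertia, the bound cannot be dropped: there is a smooth nonnegative feedforward input for which both plant and reference are safe and the energy error decays exponentially, while the interface error is unbounded in both directions. The cause is that a strong heat pulse reverses the order of two inertial interfaces and amplifies their gap by an arbitrarily large factor.

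## I. INTRODUCTION

The Stefan problem describes melting by a heat equation on a domain whose boundary is driven by the heat flux. Boundary control of this system has been developed through motion planning [4], enthalpy feedback [5], [6], flatness [7], and backstepping [3]. In particular, Petrus, Bentsman, and Thomas [5] proved asymptotic tracking for the classical first-order interface law by feeding back the enthalpy error.

Koga and Krstic introduced a second-order interface law in [2] and studied its trajectory tracking in [1], which is the closest work to ours. They prove safety and, for large gains, exponential tracking under an energy-shaping controller. Their reference converges to a final position, and their proof depends on this: the Lyapunov derivative contains a growth term proportional to the interface speed, which is absorbed because the distance traveled is finite. Even melting at constant speed falls outside this analysis.

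This paper asks what the same controller does when the reference never stops. Theorem 1 shows that, as long as the input is nonnegative, every such safe reference of bounded speed is tracked. No convergence rate is claimed. Theorem 2 shows that some safe references of unbounded speed are not tracked, however small the inertia is. To our knowledge, neither result has appeared before.

Several tools are classical: heat potentials [9], contraction estimates for the integrated enthalpy, relative entropy, and the reduction of long-time behavior to a Liouville theorem. We also use Widder's representation theorem [10]. The heat flux in our model behaves like a gas of Brownian particles pushing a massive wall. Barnes [8] derived the frictionless version of that free boundary problem and proved its well-posedness.

## II. PROBLEM STATEMENT

### A. Stefan Problem on a Half-Line

The model of [1], [2] is $T_t=\alpha T_{xx}$ with interface law $\varepsilon\ddot s+\dot s=-\beta T_x(s,t)$ and melting temperature $T_{\rm m}$. We take the material to be semi-infinite. Measure time in units of $\varepsilon$ and length in units of $\sqrt{\alpha\varepsilon}$, and set $u=\beta(T-T_{\rm m})/\alpha$. For every $\varepsilon>0$ the model becomes
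$$u_t=u_{xx}\quad(0<x<s(t)),\qquad -u_x(0,t)=q(t),\qquad u(s(t),t)=0,\tag{1}$$
$$\ddot s+\dot s=f,\qquad f(t):=-u_x(s(t),t).\tag{2}$$
We extend $u$ by zero for $x>s(t)$.

An initial state is *admissible* if $s(0)>0$, $\dot s(0)\ge0$, and $u(\cdot,0)\in C^1[0,s(0)]$ is nonnegative and vanishes at $s(0)$. A *safe solution* is a global classical solution with continuous input, admissible initial state, and $u\ge0$. It satisfies $f\ge0$ and $\dot s\ge0$. By [2, Lemma 1], applied on finite time intervals, an admissible state and a continuous input $q\ge0$ generate a unique safe solution.

Define
$$m=s+\dot s,\qquad E=m+\int_0^\infty u\,dx .$$
Then $\dot m=f$ and $\dot E=q$.

### B. Tracking of a Reference That Never Stops

Reference quantities carry the subscript $\rm r$, and $\tilde E=E-E_{\rm r}$. The controller of [1] is
$$q=q_{\rm r}-c\tilde E,\qquad c>0 .\tag{3}$$
In closed loop,
$$\tilde E(t)=\tilde E(0)e^{-ct},\qquad q(t)=q_{\rm r}(t)-c\tilde E(0)e^{-ct}.\tag{4}$$

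**Assumption 1.** The reference is a safe solution, and $s_{\rm r}(t)\to\infty$.

**Assumption 2.** The initial state of the plant is admissible, and $q_{\rm r}(t)\ge c\tilde E(0)e^{-ct}$ for all $t\ge0$.

**Assumption 3.** The speed $\dot s_{\rm r}$ is bounded.

Assumption 2 is the input condition of [1]. It gives $q\ge0$, so the plant is safe. The simplest reference satisfying Assumptions 1 and 3 is the traveling wave $s_{\rm r}=s_{\rm r}(0)+kt$, $u_{\rm r}=e^{k(s_{\rm r}-x)}-1$, with any $k>0$.

**Problem:** Under Assumptions 1 and 2, determine whether the interface error $\sigma:=s-s_{\rm r}$ tends to zero, with and without Assumption 3.

## III. CLOSED-LOOP ESTIMATES

Solutions of the heat equation are called caloric. We use the parabolic maximum principle, Harnack inequality, and Schauder estimates in their standard forms [11].

### A. Flux Representation

Let $G(x,t)=(4\pi t)^{-1/2}e^{-x^2/4t}$ and $K=-G_x=\frac{x}{2t}G$, both taken to be zero for $t\le0$. For $z,t>0$,
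$$G(z,t)\le \frac Cz,\qquad 0\le K(z,t)\le C\min\{z^{-2},t^{-1}\},\qquad\int_0^\infty K(z,t)\,dt=\frac12 .\tag{5}$$
Define the incoming flux and the interface potential by
$$g(x,t)=2\int_0^tK(x,t-\tau)q(\tau)\,d\tau,\qquad P(x,t)=\int_0^tK(x-s(\tau),t-\tau)f(\tau)\,d\tau .$$

**Lemma 1.** *A safe solution satisfies*
$$-u_x=g+\rho-P\qquad(x>0,\ x\ne s(t)),\tag{6}$$
$$f(t)=2(g+\rho-P)(s(t),t)\le2(g+\rho)(s(t),t),\tag{7}$$
*where, with $C$ depending only on the initial state,*
$$-C(1+m(t))x^{-2}\le\rho(x,t)\le Cx^{-2}.\tag{8}$$

*Proof.* The even extension of $u$ solves $u_t-u_{xx}=2q\delta_0-f(\delta_s+\delta_{-s})$. Differentiating Duhamel's formula gives (6) with
$$\rho=K(\cdot,t)*u(\cdot,0)-\int_0^tK(x+s(\tau),t-\tau)f(\tau)\,d\tau .$$
The first term is bounded by $\|u_x(\cdot,0)\|_\infty$, and by $Cx^{-2}$ for $x\ge2s(0)$. The integral lies in $[0,Cm(t)x^{-2}]$. This proves (8).

As $x\downarrow s(t)$, the jump relation [9, Ch. 8] gives $P(x,t)\to P(s(t),t)+f(t)/2$, while $u_x=0$. Also $P(s(t),t)\ge0$, since $s$ is nondecreasing. This proves (7). ∎

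In closed loop, $g\ge0$ denotes the incoming flux of the plant. By (4) and (5), that of the reference differs from it by $O(x^{-2})$. We absorb the difference in $\rho_{\rm r}$, so that **both solutions satisfy (6)–(8) with the same $g$**.

### B. Integrated Error System

Set
$$y=u-u_{\rm r},\qquad p=\min\{s,s_{\rm r}\},\qquad w=\tilde E-\int_0^xy=\sigma+\dot\sigma+\int_x^\infty y .$$
Then $w(0,t)=\tilde E(t)$, and
$$w_t=w_{xx}\ \ (x<p),\qquad w_x(p,t)=-a(t)\sigma,\qquad w(p,t)=\dot\sigma+(1+b(t))\sigma .\tag{9}$$
Here $a\sigma=y(p,t)$ and $b\sigma=\int_p^\infty y$, with $a=f$ and $b=0$ when $\sigma=0$. Beyond $p$, the function $y$ has the sign of $\sigma$, so $a,b\ge0$. Note that $a$ is the mean heat flux of the leading solution over the gap between the interfaces.

**Proposition 1.** *If $w(\cdot,t_1)\le\eta$ for $x\le p(t_1)$, and $\tilde E,\dot\sigma\le\eta$ on $[t_1,t_2]$, then $w\le\eta$ for $x\le p(t)$, $t\in[t_1,t_2]$. The same holds for $(-w,-\tilde E,-\dot\sigma)$. For bounded solutions of (9) on $-\infty<x<p(t)$, both statements hold without the condition on $\tilde E$.*

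*Proof.* Take $x_1<p(t_1)$ and $\delta>0$. A maximum of $w-\delta[(x-x_1)^2+3(t-t_1)]$ that exceeds $\eta$ can occur only at $x=p(t)$, and it requires $w_x>0$ there. But $w(p,t)>\eta\ge\dot\sigma$ forces $\sigma>0$, hence $w_x(p,t)\le0$. Let $\delta\to0$. The lower bound follows by linearity of (9). ∎

### C. Bounds and a Limit on Braking

**Proposition 2.** *Under Assumptions 1–3, the functions $f,f_{\rm r},\dot s,\sigma,w,P,P_{\rm r}$ are bounded. For each $R$, $g$ is bounded on $\{x\ge\max(p(0),s_{\rm r}(t)-R)\}$. For $r\in\{s,s_{\rm r}\}$,*
$$g(r(t)+z,t)\le C/(1+z)\qquad(z\ge0).\tag{10}$$

*Proof.* For a safe solution with $\dot s\le V$, the integral of $f=\dot m$ over the times when $s$ lies in an interval $J$ is at most $|J|+V$. Summing (5) over unit intervals gives, for all $x,t$ and $z\ge1$,
$$\int_{\{\tau:\ |x-s(\tau)|\ge z\ \text{ or }\ t-\tau\ge z^2\}}|K(x-s(\tau),t-\tau)|f(\tau)\,d\tau\le C/z .\tag{11}$$
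Ahead of the reference, (6) reads $g=P_{\rm r}-\rho_{\rm r}$. Thus (10) holds for $r=s_{\rm r}$ and $z\ge1$. Harnack's inequality, with the later point $(s_{\rm r}(t+1)+1,\,t+1)$, then gives the stated bound on $g$.

Since $\dot\sigma\ge-\sup\dot s_{\rm r}$, Proposition 1 bounds $w$ from below. The last equation of (9) then bounds $\sigma$ from below. Hence $g$ is bounded at both interfaces, and (7) bounds $f$ and $f_{\rm r}$. By (2), $\dot s$ is bounded. Proposition 1 and (9) now bound $w$ and $\sigma$ from above, and (10) follows in full. Beyond $p$, $w$ lies between $w(p,t)$ and $\sigma+\dot\sigma$.

The part of $P$ with $t-\tau\ge1$ is bounded by (11). For the rest, use (5) and
$$|K(x-s(\tau),t-\tau)|\le|K(x-s(t),t-\tau)|+C(t-\tau)^{-1/2}.$$
The same argument applies to $P_{\rm r}$. ∎

The next estimate says that an interface far from the heater cannot brake abruptly. If it is going to advance slowly, the incoming flux must be small already.

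**Proposition 3.** *Let Assumptions 1–3 hold and $r\in\{s,s_{\rm r}\}$. If $\Delta>0$, $1\le z\le Ar(t)$, and $r(t+\Delta)\le r(t)+z$, then*
$$g(r(t),t)\le C_A\,(z/\Delta+1/z).\tag{12}$$

*Proof.* Replacing $\Delta$ by $\min\{\Delta,z^2\}$, we may assume $\Delta\le z^2$. Put $x=r(t)$, $X=x+2z$, and $\tau_0=x^2\Delta/(X^2-x^2)$. We split $g(x,t)=2\int_0^t K(x,\tau)q(t-\tau)\,d\tau$ at $\tau_0$ and use $q\ge0$.

Write $K(x,\tau)=Cx^{-2}\psi(x^2/4\tau)$ with $\psi(\zeta)=\zeta^{3/2}e^{-\zeta}$. For $\tau\le\tau_0$,
$$\frac{x^2}{4\tau}\ge\frac{X^2}{4(\tau+\Delta)}\ge\frac{X^2-x^2}{4\Delta}\ge1 .$$
Since $\psi(\zeta)\le C\psi(\zeta')$ for $\zeta\ge\zeta'\ge1$, we get $K(x,\tau)\le C_AK(X,\tau+\Delta)$. By (10), this part is at most $C_Ag(X,t+\Delta)\le C_A/z$.

For $\tau\ge\tau_0$, put $\ell=\tau_0/x$, so that $\Delta/(4(1+A)z)\le\ell\le Ax$. Then $K(x+\ell,\tau)\ge e^{-(2+A)/4}K(x,\tau)$. This part is at most $C_Ag(x+\ell,t)\le C_Az/\Delta$. ∎

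## IV. CONVERGENCE ANALYSIS

Our first main result is the following.

**Theorem 1.** *Let Assumptions 1–3 hold, with any gain $c>0$. Then the closed-loop solution of (1)–(3) is safe, and*
$$|s(t)-s_{\rm r}(t)|+|\dot s(t)-\dot s_{\rm r}(t)|+\sup_{x\ge0}|u(x,t)-u_{\rm r}(x,t)|\to0\qquad(t\to\infty).$$

The proof passes to limits defined for all time. We show that in such a limit the two interfaces agree in the infinite past, and then that they cannot separate.

### A. Limit Pairs

Take $t_n\to\infty$ and move the origin to $(s(t_n),t_n)$. By Proposition 2 and (6), both interfaces have bounded speed and acceleration, and $g,u,u_{\rm r}$ are locally bounded. Apply Schauder estimates to each solution in the frame of its own interface. Along a subsequence, $g$ and both solutions converge locally, the temperatures in $C^{2,1}$ up to the interfaces.

We call the result a *limit pair*. It consists of a caloric function $g\ge0$ on $\mathbb R^2$ and two nonnegative solutions, defined for all $t\in\mathbb R$ and all $x$ to the left of their interfaces. They are smooth by bootstrapping. System (9) and the bounds of Proposition 2 persist. By (8) and (11), so do (6) and (7), with $\rho=0$ and with $P$ integrated from $-\infty$. The set of limit pairs is compact, and it is invariant under moving the origin to any point $(s(t),t)$.

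Widder's theorem [10] states that a nonnegative caloric function on $\mathbb R\times(-\infty,t_1)$ has the form
$$g(x,t)=\int e^{-kx+k^2t}\,d\mu(k)\tag{13}$$
for a nonnegative measure $\mu$ on $\mathbb R$. By uniqueness of Laplace transforms, one measure serves for all $t_1$. By (10), it is carried by $(0,\infty)$.

If $\mu=0$, then (6) and (7) give $f=f_{\rm r}=0$ and $u=u_{\rm r}=0$. Both speeds vanish, being bounded on $\mathbb R$. We call such a pair *resting*. Its equations allow any constant $\sigma$, so the next lemma has to use the feedback at the distant heater.

### B. Resting Pairs

**Lemma 2.** *Every resting limit pair has $\sigma=0$.*

*Proof.* We work with the original solutions and a sequence $t_n$ generating the pair. Define
$$U=(m-x)_++\int_x^\infty u,\qquad D=U-U_{\rm r},\qquad\chi=\mathbf 1_{x<m}-\mathbf 1_{x<m_{\rm r}} .$$
The function $D$ is bounded and equals $w$ for $x\le p$. Differentiation gives
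$$D_x=-y-\chi,\qquad D_t=-y_x+S,\qquad S=f\mathbf 1_{(s,m)}-f_{\rm r}\mathbf 1_{(s_{\rm r},m_{\rm r})}.$$
Moreover, $\chi y\ge0$ and $\chi D\ge0$.

Fix $\eta>0$, let $\Phi(D)=(|D|-\eta)_+^2$, and choose $t_\eta>0$ after which $|\tilde E|\le\eta$. Let $\phi_t+\phi_{xx}=0$. For $t\ge t_\eta$, integration by parts produces no boundary terms, and
$$\frac d{dt}\int_0^\infty\phi\,\Phi(D)=-\int\phi_x\Phi'(D)\chi-\int\phi\,\Phi''(D)(y^2+\chi y)+\int\phi\,\Phi'(D)S .\tag{14}$$

Let $V$ bound both speeds. For $t\le t_n$, set
$$x_n=s(t_n)+2\sup|\sigma|+2V+1,\qquad z=x_n-s(t),\qquad\Delta=t_n+1-t,$$
and choose $\phi=G(x_n-x,\Delta)$. On the supports of $\chi$ and $S$ we have $x_n-x\ge z/2$, so $\phi_x\ge0$ and $\phi\le G(z/2,\Delta)$ there. The first two terms on the right of (14) are therefore nonpositive. Its time integral is at most a constant times
$$J_n=\int_0^{t_n}G(z/2,\Delta)\,(f+f_{\rm r})\,d\nu,\qquad d\nu=(\dot s+\dot s_{\rm r})\,dt .$$

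The times when $s$ lies in an interval $J$ have $\nu$-measure at most $2|J|+C$. Fix $\theta\in(0,\frac12)$ and $R>1$, and split $J_n$ into three parts.

- Where $s(t)\le\theta x_n$, we have $G\le C/x_n$. This part is at most $C\theta+o(1)$.
- Where $s(t)>\theta x_n$ and $z\ge R$, Proposition 3 applies to both interfaces with $A=2/\theta$ for large $n$. With (7) and (8), it gives $f+f_{\rm r}\le C_\theta(z/\Delta+1/z)$. By (5) the integrand is at most $C_\theta z^{-2}$, so this part is at most $C_\theta/R$.
- The times with $z<R$ have $\nu$-measure at most $CR$. The integrand is at most $\Delta^{-1/2}(f+f_{\rm r})$. It tends to zero uniformly, because $f+f_{\rm r}$ is bounded and tends to zero on bounded ranges of $\Delta$.

Letting $n\to\infty$, then $R\to\infty$, then $\theta\to0$ shows that $J_n\to0$.

At time $t_\eta$, $\int\phi\Phi(D)=O(1/x_n)$. Hence this integral also tends to zero at time $t_n$. At that time $\Delta=1$, and $D$ converges locally, behind both interfaces, to the constant $\sigma$ of the resting pair. Thus $|\sigma|\le\eta$ for every $\eta>0$. ∎

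### C. Lyapunov Analysis

**Lemma 3.** *Suppose a limit pair has $g=Ae^{-kx+k^2t}$ with $A,k>0$, and $s(t)-kt$ is bounded. Then both solutions equal the same traveling wave of speed $k$.*

*Proof.* Translate $x$ so that $A=k$. Put $\xi=s-kt$ and $j=-u_x$. By (6), $j-g$ is bounded. So $j>0$ for $x\le kt-R$ with $R$ large, while $j=f\ge0$ at the interface. The strip in between has bounded width, and the maximum principle, started at times tending to $-\infty$, gives $j>0$ inside it. Hopf's lemma for $u$ gives $f>0$.

Consider the relative entropy density $H=j\log(j/g)-j+g$. It satisfies
$$0\le H\le\frac{(j-g)^2}{g},\qquad H_t-H_{xx}=-4g\big(\partial_x\sqrt{j/g}\big)^2 .$$
By interior estimates for $j-g$, the derivatives of $H$ are also $O(1/g)$ as $x\to-\infty$. Differentiating $u(s(t),t)=0$ gives $j_x+\dot sj=0$ at the interface. There,
$$H_x+\dot sH=(1-j/g)(g_x+\dot sg)=\dot\xi\,(ke^{-k\xi}-f),\qquad f=k+\dot\xi+\ddot\xi .$$
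Consequently,
$$\mathcal V:=\int_{-\infty}^sH\,dx+\tfrac12\dot\xi^2+e^{-k\xi}-1+k\xi\qquad\text{satisfies}\qquad\dot{\mathcal V}=-I-\dot\xi^2,\tag{15}$$
where $I=4\int_{-\infty}^s g(\partial_x\sqrt{j/g})^2dx$.

Since $\mathcal V$ is nonnegative and bounded, $I+\dot\xi^2$ is integrable on $\mathbb R$. As $\ddot\xi$ is bounded, $\dot\xi\to0$ when $t\to-\infty$. The Cauchy–Schwarz inequality gives $\sup_x|\sqrt{j/g}-1|\le CI^{1/2}$, so $\int_t^{t+1}|f-ke^{-k\xi}|\to0$. Since $\int_t^{t+1}f\to k$, we obtain $\xi\to0$.

Along times tending to $-\infty$ at which $I\to0$, dominated convergence now gives $\mathcal V\to0$. By monotonicity $\mathcal V\equiv0$, so $s=kt$ and $j=g$. The same argument applies to the reference, because $\sigma$ is bounded. ∎

**Lemma 4.** *For every limit pair there is $k\ge0$ such that*
$$\sigma,\dot\sigma,b\to0,\qquad\dot s,\dot s_{\rm r},a\to k\qquad(t\to-\infty).\tag{16}$$

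*Proof.* Call a limit of the pair recentered at times tending to $-\infty$ a *backward limit*. By compactness and Lemmas 2 and 3, it suffices to show that either all backward limits are resting, or all satisfy the hypotheses of Lemma 3 with one value of $k$.

Assume $\mu\ne0$, and let $k_0=\inf\operatorname{supp}\mu$. For $t<0$,
$$\gamma(t):=g(s(t),t)=\int e^{k|t|(s(t)/t-k)}\,d\mu(k).$$
Since $\gamma$ is bounded, Fatou's lemma gives $\limsup_{t\to-\infty}s(t)/t\le k_0$. For each $\delta>0$, the contribution of $k\ge k_0+\delta$ to the recentered $g$ then vanishes by dominated convergence. So every backward limit has $g=Ae^{-k_0x+k_0^2t}$ with $A\ge0$. If $\gamma(t)\to0$, then $A=0$. If $k_0=0$, then $A=0$ by (10).

It remains to treat $k_0>0$ and $\limsup_{t\to-\infty}\gamma>0$. A limit pair with $g(0,0)=0$ is resting. By compactness, there is thus $\delta\in(0,\limsup\gamma)$ such that $\gamma(t)\le\delta$ implies $\dot s(t)<k_0$. At such times,
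$$\dot\gamma=\int k(k-\dot s)e^{-ks+k^2t}\,d\mu>0 .$$
Hence $\gamma(t_1)\le\delta$ would force $\gamma\le\delta$ on $(-\infty,t_1]$, contrary to the choice of $\delta$. Therefore $\delta\le\gamma\le C$ at all times. Every backward limit then has $A>0$ and bounded $s-k_0t$. ∎

### D. Coincidence of the Interfaces

**Lemma 5.** *Every limit pair has $\sigma\equiv0$.*

*Proof.* A bounded caloric function on $\{x<p(t),\ t\le t_1\}$ is bounded in modulus by its supremum on $x=p(t)$. Indeed, the domain lies in the half-line $x<p(t_1)$, on which the influence of bounded data from the remote past vanishes.

By (9) and (16), it follows that $\sup_{x\le p}|w|\to0$ as $t\to-\infty$. The principle also applies to $w_x$, which is bounded by interior estimates and the bounds near the interfaces. Let $N(t)=\sup_{\tau\le t}|\dot\sigma(\tau)|$. Proposition 1, started at times tending to $-\infty$, and (9) give
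$$|w|\le N(t),\qquad|\sigma|\le N(t),\qquad|w_x|\le C\sup_{\tau\le t}|\sigma(\tau)| .\tag{17}$$
By the heat equation, a bound on $w_x$ gives a proportional $\frac12$-Hölder bound on $w$ in time.

Suppose $N(t)>0$ for all $t$. Since $\dot\sigma\to0$ at $-\infty$, there are $t_n\to-\infty$ with $|\dot\sigma(t_n)|=N(t_n)$. Divide $(w,\sigma)$ by $N(t_n)$, shift time by $t_n$, and use $x-p(t)$ as the space variable. By (9), (16), and (17), a subsequence of $(w,\sigma,\dot\sigma)$ converges locally uniformly. Passing to the limit in the weak form of (9) gives a bounded solution on $x<0$, $t\le0$ of
$$w_t=w_{xx}+kw_x,\qquad w_x(0,t)=-k\sigma,\qquad w(0,t)=\dot\sigma+\sigma,\qquad|\dot\sigma(0)|=1 .$$

If $k=0$, the even extension of $w$ is bounded and caloric for all negative times, hence constant. The bounded function $\sigma$ is then constant, a contradiction.

If $k>0$, then
$$\frac d{dt}\Big(\frac12\int_{-\infty}^0e^{kx}w^2dx+\frac k2\sigma^2\Big)=-\int_{-\infty}^0e^{kx}w_x^2\,dx-k\sigma^2 .$$
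So $\sigma$ is square integrable. As $\dot\sigma$ is bounded and uniformly continuous, $\sigma,\dot\sigma\to0$ at $-\infty$. Then $w\to0$ uniformly, by the principle stated at the start of the proof. The functional is nonnegative, nonincreasing, and zero at $-\infty$. It vanishes identically, which is again a contradiction.

Hence the limit pair has $w=\sigma=0$ up to some time $t_1$. On $[t_1,t_1+1]$, the last bound in (17) and the Hölder bound give $|w(p(t),t)|\le C\sup_{\tau\le t}|\sigma|$. Also $|\sigma(t)|\le\int_{t_1}^t|w(p(\tau),\tau)|\,d\tau$ by (9). Gronwall's inequality gives $\sigma=0$ on this interval, and we iterate. ∎

*Proof of Theorem 1.* Compactness and Lemma 5 give $\sigma,\dot\sigma\to0$, and so $\sup_{x\ge p}|y|\to0$. Let
$$y^0(x,t)=2\int_0^tG(x,t-\tau)(q-q_{\rm r})(\tau)\,d\tau,$$
which tends to zero uniformly by (4). Fix $\eta>0$. For large $t$, the function $(|y-y^0|-\eta)_+$ vanishes near and beyond $p(t)$. Since $(y-y^0)_x(0,t)=0$, its even extension is a compactly supported subsolution of the heat equation on $\mathbb R$. It is therefore $O(t^{-1/2})$. As $\eta$ is arbitrary, $\sup_x|y|\to0$. ∎

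**Remark (no inertia).** For the classical law $\dot s=f$, the standard contraction argument gives $\sigma\to0$ without Assumption 3. In that case $m=s$, $S=0$, and $\dot\sigma$ drops out of (9). Put $Z=(|D|-\eta)_+$ for $t\ge t_\eta$. Its maximum is attained in $[0,p]$, is at least $|\sigma|-\eta$, and is nonincreasing by the proof of Proposition 1. By (14) with $\phi=1$, the right side of $\|Z\|_\infty^4\le4\int Z^2\int_0^pZ_x^2$ is integrable in time. Thus $\limsup|\sigma|\le\eta$ for every $\eta>0$.

## V. A SAFE REFERENCE THAT IS NOT TRACKED

The conclusion of the remark fails for every $\varepsilon>0$.

**Theorem 2.** *Fix an admissible initial state for the reference. Fix any countable family of closed loops, each specified by a gain $c>0$ and an admissible plant state with $E(0)<E_{\rm r}(0)$. There is a smooth input $q_{\rm r}\ge0$ such that every loop in the family satisfies Assumptions 1 and 2, and*
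$$\limsup_{t\to\infty}\,(s-s_{\rm r})=+\infty,\qquad\liminf_{t\to\infty}\,(s-s_{\rm r})=-\infty .$$

The family may contain all positive rational gains, and plant states arbitrarily close to the reference state. The proof rests on the asymptotic response to one strong pulse.

### A. Response to a Heat Pulse

**Proposition 4.** *There are universal constants $h,\Lambda>0$ with the following property. Take a safe solution with input $q\ge0$ and a time $t_0\ge0$. Let $s_M$ be the interface produced from the same initial state by the input $q(t)+MK(1,t-t_0)$. Then*
$$\lim_{M\to\infty}\frac{s_M(t_0+h)}{\log M}=\frac{\Lambda}{1+s(t_0)} .\tag{18}$$

So the closer an interface starts to the heater, the farther the pulse throws it.

*Proof.* Restart the solution at $t_0$, call that time $0$, and work on $0\le t\le1$. Write $s$ for $s_M$, and put $d=1+s(0)$ and $v=\dot s(0)$. The pulse adds $MK(x+1,t)$ to $g$, since this is the bounded caloric function on $x>0$ with zero initial values and boundary values $MK(1,t)$.

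*Step 1: rescaling.* Define $k$ by $M=\sqrt{2\pi d}\,k^{3/2}e^{dk/2}$, so that $k\sim(2/d)\log M$. Set
$$\tau=k^2t-dk/2,\qquad Y_k(\tau)=k(s(t)-s(0)),\qquad F_k(\tau)=k^{-3}f(t).$$
Then $Y_k''+k^{-2}Y_k'=F_k$, with $Y_k=0$ and $Y_k'=v/k$ at $\tau=-dk/2$. With $\lambda=1+Y/(dk)$ and $\vartheta=1+2\tau/(dk)$, direct substitution gives
$$k^{-3}MK(d+Y/k,t)=e^{\tau-Y}\cdot\lambda\vartheta^{-3/2}\exp\Big(-\frac{dk(\lambda-\vartheta)^2}{2\vartheta}\Big).$$
The factor after $e^{\tau-Y}$ tends to $1$ locally uniformly in $(Y,\tau)$. It is uniformly bounded for $Y\ge0$ and $dk\ge2$. Indeed, it is at most $2^{3/2}$ when $\vartheta\ge\lambda/2$, and at most $\lambda\vartheta^{-3/2}e^{-\lambda^2/4\vartheta}\le C$ otherwise. Thus (7) and (8) give
$$0\le F_k\le Ce^{\tau-Y_k}+Ck^{-3}.\tag{19}$$

*Step 2: the limit problem.* For $\tau$ bounded above, (19) bounds $Y_k$ and $Y_k'$, and gives $m=O(k)$. In the rescaled equation (7), the terms coming from $q$ and $\rho$ are therefore $O(k^{-2})$. The kernel of $P$ is at most $C(\tau-\tau')^{-1/2}$, and (19) makes the remote past uniformly negligible.

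Along subsequences, $F_k\to F$ weak-$*$ locally and $Y_k\to Y$ in $C^1_{\rm loc}$. The initial velocity contributes the constant $vd/2$ to $Y$, which we remove by shifting both $Y$ and $\tau$. The limit solves
$$F(\tau)=2e^{\tau-Y(\tau)}-2\int_{-\infty}^\tau K\big(Y(\tau)-Y(\tau'),\tau-\tau'\big)F(\tau')\,d\tau',\tag{20}$$
where $Y(\tau)=\int_{-\infty}^\tau(\tau-\tau')F(\tau')\,d\tau'$ and $0\le F\le2e^\tau$. This problem contains no parameter.

Its solution is unique. The function $K(\omega t,t)=\omega e^{-\omega^2t/4}/(4\sqrt{\pi t})$ vanishes at $\omega=0$ and is Lipschitz in $\omega$ with constant $Ct^{-1/2}$. Since $0\le Y'\le2e^\tau$, the difference $\tilde F$ of two solutions obeys
$$|\tilde F(\tau)|\le Ce^\tau\int_{-\infty}^\tau\big[1+(\tau-\tau')+(\tau-\tau')^{-1/2}\big]|\tilde F(\tau')|\,d\tau' .$$
The finite quantity $\sup_{\tau'\le\tau}e^{-\tau'}|\tilde F(\tau')|$ is thus at most $Ce^\tau$ times itself. It vanishes for very negative $\tau$, and the weakly singular Gronwall inequality gives $\tilde F\equiv0$.

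*Step 3: the interface outruns the pulse.* Let $\kappa=Y'(\infty)=\int_{\mathbb R} F$. Suppose $\kappa\le1$. Then $\tau-Y$ is nondecreasing, and the kernel in (20) is at most $(\tau-\tau')^{-1/2}$. Integrating (20) over $[0,\tau_1]$ gives
$$2\tau_1e^{-Y(0)}\le1+4\sqrt{\tau_1},$$
which is false for large $\tau_1$. Hence $\kappa>1$. Then $F\le2e^{\tau-Y}$ is integrable, so $\kappa<\infty$.

*Step 4: coasting.* Fix $h\in(0,1)$ and $\theta$ with $1<\theta<\kappa e^{-h}$. Take $\tau_1$ large, and then $k$ large. Since $f\ge0$, we have $Y_k'\ge e^{-h}Y_k'(\tau_1)\ge\theta$ from $\tau=\tau_1$ until $t=h$. By (19), the integral of $F_k$ over this range is at most $Ce^{\tau_1-Y_k(\tau_1)}+C/k$. This tends to zero as $k\to\infty$ and then $\tau_1\to\infty$.

It follows that the measures $k^{-1}f\,dt$ on $[0,h]$ converge to $\kappa\delta_0$. Solving (2),
$$s(h)=s(0)+v(1-e^{-h})+\int_0^h(1-e^{t-h})f(t)\,dt=\big(\kappa(1-e^{-h})+o(1)\big)k .$$
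This is (18) with $\Lambda=2\kappa(1-e^{-h})$. ∎

### B. Construction of the Reference

*Proof of Theorem 2.* By (4), each plant receives $q=q_{\rm r}+c|\tilde E(0)|e^{-ct}$. So Assumption 2 holds whenever $q_{\rm r}\ge0$, and a pulse added to $q_{\rm r}$ is also added to $q$. Applying Proposition 4 to the plant and to the reference gives
$$\lim_{M\to\infty}\frac{\sigma(t_0+h)}{\log M}=-\frac{\Lambda\,\sigma(t_0)}{(1+s(t_0))(1+s_{\rm r}(t_0))}.\tag{21}$$

The error $\sigma$ cannot vanish on a time interval. If it did, then $f=f_{\rm r}$ there, so $y$ would be caloric across the common interface and zero beyond it. Analyticity in $x$ would give $y=0$ and hence $q=q_{\rm r}$, which is false.

List the loops so that each appears infinitely often, and start from $q_{\rm r}=0$. At stage $n$, consider the $n$th loop under the input built so far. Choose $t_n>t_{n-1}+2h$, with $t_0=0$, such that $\sigma(t_n)\ne0$. By (21), a large pulse starting at $t_n$ makes $|\sigma(t_n+h)|>n$. A second large pulse starting at $t_n+h$ makes $|\sigma(t_n+2h)|>n$, with the opposite sign. Later pulses do not change these values.

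The resulting $q_{\rm r}$ is a locally finite sum of smooth nonnegative functions, so the reference is safe. In every loop, $\sigma$ is unbounded above and below. Finally, $s_{\rm r}\ge-\sigma$ and $s_{\rm r}$ is nondecreasing, so $s_{\rm r}\to\infty$. ∎

By Theorem 1, this reference has unbounded speed. How fast the reference speed may grow before tracking can fail remains open.
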